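# A GLOBALIZED TWO–STEP STEFFENSEN–TYPE METHOD WITH OPTIMAL O(log(1/ε)) EVALUATION COST ON COMPACT CONTINUOUS SUBANALYTIC FAMILIES OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider families of generalized equations $y\in f(p,x)+G(x)$ in $\mathbb R^n$, where $G$ is maximal monotone with bounded domain, $f$ is bounded and equicontinuous in $x$, and both are globally subanalytic. We assume no monotonicity or differentiability of $f$, no Aubin property and no good starting point. We construct one deterministic method, which knows only $n$ and a bound on the data, and reaches a residual $\varepsilon$ with $C\log(1/\varepsilon)$ values of $f$ and of the resolvent of $G$. The constant depends on the family but not on $p$, and the order is optimal. The same bound holds for Brouwer fixed points of equicontinuous subanalytic families, whereas general Lipschitz maps require about $\varepsilon^{1-n}$ values when $n\ge2$. The method ends with two–step Steffensen iterations. When $y$ is uniformly distributed in a ball of radius $\sigma$, its expected cost is $O(\log(1/\sigma)+\log\log(1/\varepsilon))$. Only evaluations are counted, not arithmetic operations.

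**AMS Subject Classification:** 47H04, 65K15, 65H20, 65Y20, 32B20

**Key Words:** Steffensen's method, generalized equation, Brouwer fixed point, subanalytic family, evaluation complexity

## 1. Introduction

Variational inequalities and many equilibrium models lead to families of generalized equations

$$y\in f(p,x)+G(x),\tag{1}$$

where $x\in\mathbb R^n$ is the unknown, $p\in P$ is a parameter, $y$ is a perturbation, $f(p,\cdot)$ is continuous and $G$ is set–valued. Steffensen–type methods are meant for the situation in which $f$ is known only through its values.

For an equation $F(u)=y$, Amat and Busquier [2] study methods which use the same divided difference twice. We shall use the following scheme of this type, where $\mathbf 1=(1,\dots,1)$:

$$\left\{\begin{array}{l} r_k=\|F(u_k)-y\|,\qquad \Delta_k=[u_k,u_k+r_k\mathbf 1;F],\\ u_k'=u_k-\Delta_k^{-1}(F(u_k)-y),\\ u_{k+1}=u_k'-\Delta_k^{-1}(F(u_k')-y).\end{array}\right.\tag{2}$$

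Hilout [11] extends two–step methods to generalized equations and proposes them for parametric variational inequalities. He proves superlinear convergence under the Aubin property and under Hölder and smallness conditions on the divided differences. The starting point must lie in a small ball around the unknown solution.

Later work weakens the regularity needed for fast local convergence. Bolte, Daniilidis and Lewis [4] show that tame Lipschitz maps are semismooth, and Charisopoulos and Davis [5] obtain superlinear convergence for sharp semismooth problems. Lee and Wright [17] treat degenerate solutions under Hölder error bounds. Singular solutions of analytic systems are reached by the endgames of [22, 15].

These results leave open how many values are needed to reach the region of fast convergence. For a single problem, this number can be hidden in a constant. For a family it cannot, because the region may become arbitrarily small as $p$ varies.

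The global methods of Scarf [25] and Eaves [10] need no starting point, but they can be expensive. By Hirsch, Papadimitriou and Vavasis [12] and Chen and Deng [6], the number of values needed to find an $\varepsilon$–fixed point of a Lipschitz self–map of a cube is of order $\varepsilon^{1-n}$ for $n\ge2$. The logarithmic cost of bisection is recovered for nonexpansive maps, in the Euclidean norm [13] and in the maximum norm [7]. For uniformly analytic maps, polynomial interpolation gives $O(\log^n(1/\varepsilon))$.

In this paper we show that subanalyticity is enough to recover the cost of bisection, in every dimension. Let $G$ be maximal monotone with bounded domain, let $f$ be bounded and equicontinuous in $x$, and let both be globally subanalytic. Then one method, which does not know the family, solves (1) up to a residual $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations, uniformly in $p$ and in bounded $y$. If $y$ is at distance $d$ from a certain exceptional set, it finds a point from which (2) converges cubically in $O(\log(1/d))$ evaluations. We know of no earlier uniform bound for this nonsmooth and nonmonotone class that is even polynomial in $\log(1/\varepsilon)$. The result concerns evaluations only. The constant is not explicit, and the computations between evaluations are very large.

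The idea is to learn the problem only in a thin tube around a homotopy path. This tube is described by $O(\log(1/\varepsilon))$ coefficients, whatever the dimension. For any guess of the tube, degree theory supplies a point which either solves the problem or refutes the guess. We show that $O(\log(1/\varepsilon))$ refutations suffice.

Several ingredients are borrowed. These are the Pontryagin construction [21], the weighted majority rule of Littlestone and Warmuth [19], the determinant argument of sequential least squares (see [1]), and the description of a graph by a Christoffel function [20]. Uniform Laurent expansions of subanalytic functions are developed by Binyamini and Novikov [3]. Chen, Li and Yannakakis [7] already use Brouwer's theorem to select an informative evaluation point.

Section 2 contains the definitions, three lemmas on subanalytic sets and the assumptions. In Section 3 we prove the complexity bounds, show that the logarithmic order is optimal and that smoothness cannot replace subanalyticity, and give an example.

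## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B_r(x)$ is the closed ball of center $x$ and radius $r$, and $\mathbb B=B_1(0)$. The canonical basis is $(e_i)$, and $\log$ is the logarithm to base 2. The fibers of a set $\Sigma\subset P\times\mathbb R^n$ are written $\Sigma_p$.

**Definition 1.** A set or a map is *definable* if it, or its graph, is globally subanalytic. A definable set $\Sigma\subset P\times\mathbb R^n$ is *thin* if every $\Sigma_p$ is closed and has dimension less than $n$. A family of maps $T_p=T(p,\cdot)$ is *tame* if $T$ is definable and bounded, and

$$\sup\{\|T_p(u)-T_p(u')\|:\ p\in P,\ \|u-u'\|\le r\}\to0\quad\text{as } r\to0.\tag{3}$$

Semialgebraic sets and compact subanalytic sets are definable, as are restrictions of analytic functions to compact cubes. A continuous subanalytic map on a product of compact subanalytic sets is a tame family.

We use the standard properties of definable sets (see [9]): stability under first order definitions, decomposition into $C^k$ cells, dimension theory, and uniform bounds on the number of connected components of fibers. The supremum in (3) is a bounded definable function of $r$. Hence it is at most $Cr^\gamma$ for some $C$ and some $\gamma\in(0,1]$.

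**Definition 2.** A *method* chooses its evaluation points, its stopping time and its output as Borel functions of $\varepsilon$, of $y$ and of the values already received. It is given neither the family nor $p$. An *$\varepsilon$–solution* of (1) is a point $x$ with $\operatorname{dist}(y,f(p,x)+G(x))\le\varepsilon$.

**Definition 3.** For $r>0$, the divided difference $[u,u+r\mathbf 1;F]$ is the matrix whose $i$-th column is $(F(u^i)-F(u^{i-1}))/r$, where $u^0=u$ and $u^i=u^{i-1}+re_i$.

Thus an iteration of (2) costs $n+2$ values of $F$. Our main tool is the subanalytic preparation theorem.

**Lemma 4.** (see [23, 18], and [8] for several functions) *Let $Z\subset\mathbb R^s\times[-2,2]$ be definable and let $\zeta$ be a bounded definable map on $Z$. Then $Z$ is a finite union of definable cells. Each cell is either the graph of a function of $\xi\in\mathbb R^s$, or a band $\{(\xi,\lambda):\xi\in E,\ a(\xi)<\lambda<b(\xi)\}$ on which*

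$$\zeta=V\circ\varphi,\qquad \varphi_j(\xi,\lambda)=c_j(\xi)\,|\lambda-\theta(\xi)|^{\rho_j}.$$

*Here $c_j$ and $\theta$ are definable, $\theta(\xi)\notin(a(\xi),b(\xi))$, the $\rho_j$ are rational, $\varphi$ is bounded, and $V$ is analytic near the closure of the range of $\varphi$.*

In the usual statement, each component of $\zeta$ is a factor $c(\xi)|\lambda-\theta(\xi)|^\rho$ times a unit of the above form. Since $\zeta$ is bounded, so is this factor, and we have included it among the $\varphi_j$.

The next two lemmas are also known. We recall their proofs because we need uniformity in $p$.

**Lemma 5.** (compare [16]) *Let $g$ be a bounded definable map on $P\times\mathbb R^n$ and let $k\ge1$. There are a thin set $\Sigma$ and a constant $C$ such that $g(p,\cdot)$ is $C^k$ outside $\Sigma_p$, and*

$$\|\partial_v^\alpha g(p,v)\|\le C\min\{1,\operatorname{dist}(v,\Sigma_p)\}^{-|\alpha|}\qquad(|\alpha|\le k,\ v\notin\Sigma_p).$$

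*Proof.* Let the complement of $\Sigma_p$ consist of the points near which $g(p,\cdot)$ is $C^{k+1}$ and all partial derivatives of its components, up to order $k+1$, have constant sign. By cell decomposition, $\Sigma$ is thin.

Put $r=\frac12\min\{1,\operatorname{dist}(v,\Sigma_p)\}$ and let $\eta$ be such a derivative of order less than $k$. On the segment $[v-re_i,v+re_i]$, the function $\partial_i\eta$ is monotone and has constant sign. Hence $r|\partial_i\eta(v)|\le|\eta(v\pm re_i)-\eta(v)|$ for one choice of the sign. The estimate follows by induction on $|\alpha|$. □

**Lemma 6.** (see [26]) *If $\Sigma$ is thin, there is $C$ such that, for all $p$, $v$ and $0<r\le\sigma$, the set $\Sigma_p\cap B_\sigma(v)$ is covered by $C(\sigma/r)^{n-1}$ balls of radius $r$.*

*Proof.* Take a grid of cubes of diameter $r$ with no vertex in $\Sigma_p$. In a cube which meets $\Sigma_p$, choose a face of least dimension $j\ge1$ which meets $\Sigma_p$. Its relative interior contains a whole component of the intersection of $\Sigma_p$ with the plane of that face. Only $O((\sigma/r)^{n-j})$ such planes come from cubes meeting $B_\sigma(v)$. Each plane carries a bounded number of components, and each face belongs to at most $2^n$ cubes. □

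Our assumptions on (1) are the following.

($\mathcal H0$) $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone and definable, and the closure $K$ of its domain is compact.

($\mathcal H1$) $f:P\times K\to\mathbb R^n$ is a tame family.

($\mathcal H2$) $\|x\|+\|f(p,x)\|\le1/2$ on $P\times K$, and $\|y\|\le1/2$.

The last one is a normalization. When a bound on the data is known, it is obtained by passing to $f(p,\lambda x)/\lambda$, $G(\lambda x)/\lambda$ and $y/\lambda$ with $\lambda$ large.

The resolvent $J=(I+G)^{-1}$ is a nonexpansive map from $\mathbb R^n$ into $K$. Following Robinson [24], we introduce the normal map

$$F_p(u)=f(p,Ju)+u-Ju.\tag{4}$$

We have $F_p(u)\in f(p,Ju)+G(Ju)$. So $Ju$ is an $\varepsilon$–solution whenever $\|F_p(u)-y\|\le\varepsilon$. For problem (1), an *evaluation* is one value of $J$ followed by one value of $f(p,\cdot)$.

## 3. Convergence Analysis

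We now state the two main results.

**Theorem 7.** *There is a method, depending only on $n$, with the following property. Under ($\mathcal H0$)–($\mathcal H2$), there are a constant $C$ and a thin set $\Sigma$ such that, for all $p$, $y$ and $0<\varepsilon\le1/2$, the method returns an $\varepsilon$–solution of (1) after*

$$N\le C\log\frac1{\max\{\varepsilon,d\}}+(n+2)\log_3\log\frac1\varepsilon\tag{5}$$

*evaluations, where $d=\min\{1/2,\operatorname{dist}(y,\Sigma_p)\}$. Moreover:*

(i) *$N\le C\log(1/\varepsilon)$ for all $p$ and $y$, including those with $d=0$.*

(ii) *If $y$ is uniformly distributed in a ball of radius $\sigma$ contained in $B_{1/2}(0)$, then for every $p$ the expectation of $N$ satisfies (5) with $\sigma$ in place of $d$.*

(iii) *If $\varepsilon\le d/2$, the output is within $C\varepsilon/d$ of an exact solution.*

**Theorem 8.** *There is a method, depending only on $n$, with the following property. For every tame family $T:P\times\mathbb R^n\to\mathbb B$ there is $C$ such that, for all $p\in P$ and $0<\varepsilon\le1/2$, the method finds $u$ with $\|u-T_p(u)\|\le\varepsilon$ from at most $C\log(1/\varepsilon)$ values of $T_p$.*

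Self–maps of $\mathbb B$ are covered by composing them with the projection onto $\mathbb B$ and projecting the output.

The proof of Theorem 8 rests on three propositions. The first selects the evaluation points, the second describes the tube, and the third shows that this description can be learned from values.

Put $Q=[-2,2]^n\times[0,1]$ and $H_p(z)=u-tT_p(u)$ for $z=(u,t)\in Q$. There are $C_0$ and $\gamma\in(0,1]$, independent of $p$, such that

$$\|H_p(z)-H_p(z')\|\le C_0\|z-z'\|^\gamma\quad\text{on } Q.\tag{6}$$

Let $L\ge1$ be an integer, $h=2^{-L}$, and $\|c\|\le h/2$. We define the rescaled homotopy and the tube by

$$W(z)=h^{-2}(H_p(z)-c),\qquad \mathcal T=\{z\in Q:\ W(z)\in\mathbb B\}.$$

For $w\in\mathbb R^n$, let $\beta=\max\{0,1-\|w\|^2\}$ and $\psi(w)=(\beta,\beta w)\in\mathbb R^{n+1}$. The map $\psi$ is 3–Lipschitz, vanishes outside $\mathbb B$, and satisfies $\|\psi\|\le1$. With $\omega=(1/2,0)$ we have

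$$\|\psi(w)-\omega\|^2=\tfrac14-\beta(1-\beta)^2\ge\tfrac14-\tfrac4{27}>\tfrac1{16}.\tag{7}$$

The method will try to predict the unknown map $\Psi=\psi\circ W$. It knows the map $\Psi_0(u,t)=(1-t)\,\psi(h^{-2}(u-c))$.

**Proposition 9.** *For every continuous $\widehat\Psi:Q\to\mathbb R^{n+1}$ there is $z=(u,t)\in Q$ such that*

$$\widehat\Psi(z)=\omega,\qquad\text{or}\qquad z\in\partial Q\ \text{ and }\ \|\widehat\Psi(z)-\Psi_0(z)\|\ge\tfrac14.\tag{8}$$

*At every such point, $\|u-T_p(u)\|\le h$ or $\|\widehat\Psi(z)-\Psi(z)\|\ge1/4$.*

*Proof of Proposition 9.* On $\partial Q$, the map $\Psi_0$ takes its values in $\psi(\mathbb R^n)$. The equation $\Psi_0=\omega$ has the single solution $(c,1/2)$, where the Jacobian is nonsingular. So $\Psi_0$ has degree $\pm1$ at $\omega$. If no point satisfies the second alternative in (8), then by (7) the linear homotopy from $\Psi_0$ to $\widehat\Psi$ avoids $\omega$ on $\partial Q$. Hence $\widehat\Psi$ takes the value $\omega$.

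In the first alternative, the last assertion follows from (7). In the second, it is clear if $\Psi(z)=\Psi_0(z)$. This equality holds when $t=0$. It also holds on the lateral faces of $Q$, where both maps vanish. For $t=1$ it can fail only if $z\in\mathcal T$, and then $\|u-T_p(u)\|\le h/2+h^2\le h$. □

We next introduce finite collections which depend on positive integers $m,\ell,L$, but not on the family. A *center* is a point $c\in(h/\ell)\mathbb Z^n$ with $\|c\|\le h/2$. A *chart* is a tuple $\chi=(i,q,\hat a,\hat b,\hat\kappa)$, where $1\le i\le n+1$ and $1\le q\le\ell$ are integers, and $\hat a,\hat b,\hat\kappa$ are polynomials on $\mathbb R^n$ of degree at most $\ell$ with coefficients in $h^\ell\mathbb Z\cap[-3,3]$.

For $\kappa\in[0,1]$ and $\tau\in(0,1]$, put

$$X(\kappa,\tau)=(\kappa+(1-\kappa)\tau)^{1/q},\qquad Y(\kappa,\tau)=\kappa^{1/q}/X(\kappa,\tau).\tag{9}$$

Both numbers lie in $[0,1]$. Given a chart and $(w,z)\in\mathbb B\times Q$, let $\bar\kappa$ be the point of $[0,1]$ nearest to $\hat\kappa(w)$. Let $\bar\tau$ be the least minimizer of

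$$|(1-\tau)\hat a(w)+\tau\hat b(w)-z_i|\quad\text{over }\tau\in[h^{m+1},1].$$

We denote by $\phi_\chi(w,z)$ the vector with entries

$$w^\alpha X(\bar\kappa,\bar\tau)^j,\quad w^\alpha Y(\bar\kappa,\bar\tau)^j\qquad(|\alpha|\le\ell,\ 0\le j\le\ell L).$$

For fixed $\ell$, there are at most $(\ell+1)^n$ centers and $2^{O(L)}$ charts, and $\phi_\chi$ has $O(L)$ entries. Until the end of the proof of Theorem 8, the constants in $O(\cdot)$ and the meaning of "$L$ large" may depend on the family, on $m$ and on $\ell$, but never on $p$.

**Proposition 10.** *For every $m$ there is $\ell$ such that, for all large $L$ and all $p$, one can find a center $c$, charts $\chi_1,\dots,\chi_\ell$, and matrices $A_1,\dots,A_\ell$ with rows of norm at most $h^{-\ell}$, satisfying the following conditions.*

(a) *For all $\nu$ and all $(w,z)\in\mathbb B\times Q$, $\ \operatorname{dist}(A_\nu\phi_{\chi_\nu}(w,z),W^{-1}(w))\le h^m$.*

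(b) *For every $z\in\mathcal T$ there is $\nu$ with $\|z-A_\nu\phi_{\chi_\nu}(W(z),z)\|\le h^m$.*

*Proof of Proposition 10.* *Step 1: decomposition of the level sets.* Let $E$ be the definable set of pairs $(p,v)$ with $\dim H_p^{-1}(v)\le1$. Since $\dim Q=n+1$, the complement of each $E_p$ has dimension less than $n$.

Decompose $\{(p,v,z):(p,v)\in E,\ H_p(z)=v\}$ into $C^1$ cells. Their fibers over $(p,v)$ are points or arcs. After refinement, on each cell of the second kind a fixed coordinate $i$ of the tangent vector has the largest modulus. Each arc is then a graph over an interval of the variable $z_i$, with 1–Lipschitz coordinates.

Apply Lemma 4 to these graphs, with $\xi=(p,v)$ and $\lambda=z_i$. Cover the closure of the range of $\varphi$ by finitely many cubes, such that $V$ has a bounded holomorphic extension to each concentric polydisc of twice the size. Refine the cells again, keeping $\theta$ and $\varphi$, so that $\varphi$ takes its values in one cube.

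Finally, add the endpoints to the arcs. They belong to $H_p^{-1}(v)$, which is closed. We obtain finitely many definable sets $E_\nu\subset E$ and maps $\zeta_\nu:E_\nu\times[0,1]\to Q$ such that

$$H_p^{-1}(v)=\bigcup_{\nu:\,(p,v)\in E_\nu}\zeta_\nu(p,v,[0,1])\qquad\text{for }(p,v)\in E.\tag{10}$$

We omit $\nu,p,v$ when possible. We choose the parameter $\tau$ so that the $i$-th coordinate of $\zeta(\tau)$ is $(1-\tau)a+\tau b$, with $a,b\in[-2,2]$. Then

$$\|\zeta(\tau)-\zeta(\tau')\|\le\sqrt{n+1}\,|b-a|\,|\tau-\tau'|.\tag{11}$$

Points are regarded as constant arcs, with $a=b$.

*Step 2: expansion along an arc.* For a nonconstant arc, orient $\tau$ so that $a$ is the endpoint nearer to $\theta$, and put $\kappa=|a-\theta|/|b-\theta|$. Let $q$ be a common denominator of all the exponents $\rho_j$, for all $\nu$. With $X,Y$ as in (9), we have $|z_i-\theta|=|b-\theta|X^q$.

If $\rho_j\ge0$, then $\varphi_j=g_jX^{q\rho_j}$, where $g_j$ is the limit of $\varphi_j$ as $\tau\to1$. If $\rho_j<0$, then $\varphi_j=g_jY^{q|\rho_j|}$, where $g_j$ is the limit as $\tau\to0$. The latter formula also holds when $\kappa=0$, since boundedness then forces $\varphi_j=0$. In both cases $g_j$ is a bounded definable function of $(p,v)$. Let $g$ be the vector formed by the $g_j$ and $\kappa^{1/q}$.

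Replace $V$ by its Taylor polynomial of degree $D\ge1$ at the center of the cube, and reduce the monomials by the relation $XY=\kappa^{1/q}$. By Cauchy's estimates, there is an integer $C_1\ge\max\{2,\sup\|g\|\}$, depending only on the family, such that

$$\Big\|\zeta(\tau)-\sum_{j=0}^{C_1D}\big(R_j(g)X^j+S_j(g)Y^j\big)\Big\|\le C_12^{-D}\qquad(0<\tau\le1).\tag{12}$$

Here $R_j,S_j$ are vector polynomials of degree at most $C_1D$, independent of $(p,v)$. The norms of all their coefficients add up to at most $C_1^D$. For a constant arc, (12) holds with $\kappa=0$, $g=\zeta$, $R_0(g)=g$ and the other polynomials zero.

Take $D=(m+1)L$. Choose an integer $k_0$, independent of $L$, with $C_1^{(1+C_1)D}\le h^{-k_0}$, and put

$$k=(q+1)(k_0+m+2).$$

*Step 3: choice of the center.* Apply Lemma 5, with this $k$, to the indicator functions of $E$ and the $E_\nu$, and to all the functions $a,b,\kappa,g$, extended by zero. Let $\Sigma$ be the resulting thin set. It does not depend on $\ell$ or $L$.

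The number of centers is of order $\ell^n$. By Lemma 6, at most $C\ell^{n-1}$ of them are within $2h/\ell$ of $\Sigma_p$, with $C$ independent of $\ell,L,p$. Fix $\ell$ so large that some center always remains, and larger than $k$, $C_1(m+1)$ and the number of indices $\nu$. Let $c$ be a remaining center.

For large $L$, the ball $B_{h^2}(c)$ is at distance at least $h/\ell$ from $\Sigma_p$. The indicator functions are continuous on this ball, hence constant. That of $E$ equals 1, because the complement of $E_p$ has empty interior. We keep the indices $\nu$ whose indicator equals 1. There is at least one, since $H_p(c,0)=c$, and by repetition we may assume that there are $\ell$ of them.

Write $v=c+h^2w$ with $w\in\mathbb B$. By Lemma 5, the $w$–derivatives of $a,b,\kappa,g$ of order $s\le k$ are $O(h^s)$.

*Step 4: charts and matrices.* Let $\hat a,\hat b,\hat\kappa$ be the Taylor polynomials of degree $k-1$ of $a,b,\kappa$ at $w=0$, with coefficients rounded to $h^\ell\mathbb Z$. For large $L$, they define a chart $\chi$, and their errors on $\mathbb B$ are at most $h^{k-1}$.

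The derivatives of $X^q$ and $Y^q$ with respect to $\kappa$ are $1-\tau$ and $\tau/X^{2q}$. Both are at most $1/\tau$, and $\bar\tau\ge h^{m+1}$. So replacing $\kappa$ by $\bar\kappa$ changes $X(\cdot,\bar\tau)$ and $Y(\cdot,\bar\tau)$ by at most

$$h^{(k-m-2)/q}\le h^{k_0+m+2}.$$

The sum in (12) therefore changes by $O(Lh^{m+2})$.

By the Leibniz rule, a monomial in $g$ of degree at most $C_1D$ has $w$–derivatives of order $s\le k$ bounded by $O(L^sh^s)\,C_1^{C_1D}$. Replace the functions $R_j(g)$ and $S_j(g)$ by their Taylor polynomials of degree $k-1$ in $w$. The total error is $O(L^kh^{k-k_0})$, and the norms of the new coefficients add up to $O(h^{-k_0})$.

These coefficients form a matrix $A$, whose rows have norm at most $h^{-\ell}$ for large $L$. Together with (12), the two error estimates give

$$\|A\phi_\chi(w,z)-\zeta(p,c+h^2w,\bar\tau)\|=O(h^{m+1}).\tag{13}$$

By (10), this proves (a).

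Now let $z\in\mathcal T$ and $w=W(z)$. By (10), $z=\zeta_\nu(\tau_0)$ for some $\nu$ and $\tau_0$. Comparing $\bar\tau$ with $\max\{\tau_0,h^{m+1}\}$ in the minimization which defines it, we get

$$|b-a|\,|\bar\tau-\tau_0|=|(1-\bar\tau)a+\bar\tau b-z_i|\le2h^{k-1}+4h^{m+1}.$$

With (11) and (13), this proves (b). □

The method knows neither the right charts nor the matrices $A_\nu$. It will let the charts compete, and it will never compute the matrices. For a chart $\chi$, define the column vector

$$\Phi_\chi(w,z)=h^{-m}\big(z,\ h^{-\ell}\phi_\chi(w,z)\big),$$

whose dimension is $\bar n=O(L)$.

A *model* $\mu$ consists of $\ell$ charts $\chi_\nu$ and $\ell$ finite lists $\mathcal S_\nu$ of points of $\mathcal T$, stored with their values of $W$. Put

$$M_\nu=I+\sum_{z\in\mathcal S_\nu}\Phi_{\chi_\nu}(W(z),z)\,\Phi_{\chi_\nu}(W(z),z)^{\mathsf T}.$$

The model *accepts* $(w,z)\in\mathbb B\times Q$ if

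$$\Phi_{\chi_\nu}(w,z)^{\mathsf T}M_\nu^{-1}\Phi_{\chi_\nu}(w,z)\le h^{-2}\quad\text{for some }\nu.\tag{14}$$

Its *prediction* $\Psi_\mu(z)$ is $\psi(w)$, for one $w$ such that $(w,z)$ is accepted, and is $0$ if there is no such $w$. Its $\ell$ *children* at a point $z\in\mathcal T$ are obtained by appending $z$ to one of its lists. Here and below, choices are made from sets which are semialgebraic in the observed values. We fix semialgebraic rules for them.

For the analysis, fix $m$ with $\gamma(m-2)\ge3$, and take $\ell,c,\chi_\nu,A_\nu$ from Proposition 10. By (6), for large $L$,

$$\|z-z'\|\le h^{m-2}\ \Longrightarrow\ \|\Psi(z)-\Psi(z')\|\le3C_0h\le\tfrac1{20}.\tag{15}$$

We define *faithful* models by induction. The model with these charts and empty lists is faithful. Suppose that a faithful model does not accept $(W(z),z)$, where $z\in\mathcal T$, and let $\nu$ be given by Proposition 10(b). Then the child which appends $z$ to $\mathcal S_\nu$ is faithful.

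**Proposition 11.** *For large $L$, every faithful model $\mu$ has the following properties.*

(a) *Each of its lists has fewer than $s_0=(m+\ell+2)\bar n=O(L)$ points.*

(b) *If $\|\Psi_\mu(z)-\Psi(z)\|>1/10$, then $z\in\mathcal T$ and $\mu$ has a faithful child at $z$.*

*Proof of Proposition 11.* For large $L$ we have $s_0+2\le h^{-1}$ and $\|\Phi_\chi\|^2\le h^{-2(m+\ell)-1}$. Recall that

$$\det(M+\Phi\Phi^{\mathsf T})=(1+\Phi^{\mathsf T}M^{-1}\Phi)\det M.$$

A point is appended only when (14) fails, so it multiplies $\det M_\nu$ by more than $h^{-2}$. If a list reached length $s_0$, we would have at that moment

$$h^{-2s_0}\le\det M_\nu\le\big(1+s_0h^{-2(m+\ell)-1}\big)^{\bar n}\le h^{-2(m+\ell+1)\bar n}.$$

This contradicts the definition of $s_0$ and proves (a).

Suppose that $\mu$ accepts $(w,z)$ through the index $\nu$. Let $\lambda$ be a row of the block matrix $(I,\,-h^\ell A_\nu)$. Then $\|\lambda\|^2\le2$, and $\lambda\Phi_{\chi_\nu}(w,z)$ is a coordinate of $h^{-m}(z-A_\nu\phi_{\chi_\nu}(w,z))$.

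At the pairs stored in $\mathcal S_\nu$, this coordinate has modulus at most 1. Hence $\lambda M_\nu\lambda^{\mathsf T}\le2+s_0\le h^{-1}$. By (14) and the Cauchy–Schwarz inequality, $|\lambda\Phi_{\chi_\nu}(w,z)|^2\le h^{-3}$. Proposition 10(a) now gives, for large $L$,

$$\operatorname{dist}(z,W^{-1}(w))\le\sqrt{n+1}\,h^{m-3/2}+h^m\le h^{m-2}.$$

By (15), $\|\psi(w)-\Psi(z)\|\le1/20$.

Under the hypothesis of (b), the model therefore accepts no pair $(w,z)$. Thus $\Psi_\mu(z)=0$ and $\Psi(z)\ne0$. It follows that $z\in\mathcal T$ and that $(W(z),z)$ is not accepted, which proves (b). □

*Proof of Theorem 8.* A *trial* has parameters $m,\ell,L$ and a center $c$. It uses a triangulation of $Q$ by simplices of diameter at most $h^m$. It maintains a finite collection of weighted models, which initially consists of all models with empty lists, each with weight 1. One round is as follows.

1. At each vertex, take the weighted mean of the predictions. Extend these values affinely on the simplices to a map $\widehat\Psi$.
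2. Choose $z=(u,t)$ satisfying (8) and evaluate $T_p(u)$. If $\|u-T_p(u)\|\le h$, return $u$.
3. Evaluate $W$ at the $n+2$ vertices of a simplex containing $z$. Among them, choose $z'$ maximizing $\|\widehat\Psi(z')-\Psi(z')\|$.
4. Remove every model with $\|\Psi_\mu(z')-\Psi(z')\|>1/10$. If $z'\in\mathcal T$, insert its $\ell$ children at $z'$, each with $1/(2\ell)$ times its weight.

The trial is abandoned if no model remains. A round uses at most $n+3$ values of $T_p$.

Consider the trial with the $m,\ell,c$ fixed above and with $L$ large, and a round in which it does not stop. Proposition 9 gives $\|\widehat\Psi(z)-\Psi(z)\|\ge1/4$. By (15),

$$\|\widehat\Psi(z')-\Psi(z')\|\ge\tfrac14-\tfrac1{20}=\tfrac15.$$

Every prediction has error at most 2. So the fraction $\pi$ of the weight carried by the removed models satisfies $1/5\le1/10+2\pi$, that is, $\pi\ge1/20$. Their children receive at most half of this weight. The total weight is therefore multiplied by at most $39/40$.

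By Proposition 11(b), the collection always contains a faithful model. By Proposition 11(a), its weight is at least $(2\ell)^{-\ell s_0}$. The initial total weight is $2^{O(L)}$. After $r$ rounds without stopping, we thus have

$$(2\ell)^{-\ell s_0}\le(39/40)^r\,2^{O(L)}.$$

Hence this trial stops within $O(L)$ rounds, uniformly in $p$.

It remains to remove the knowledge of the parameters. At stage $j=1,2,\dots$, put $L=\lceil\log(1/\varepsilon)\rceil+j$. Run the trials with $m,\ell\le j$ and with every center, for at most $jL$ rounds each. Any returned point has residual at most $h\le\varepsilon$. The method stops no later than a stage $j_0$ which depends only on the family, and stage $j$ uses at most $(n+3)j^3(j+1)^nL$ values. Summing over $j\le j_0$ completes the proof. □

We turn to the local phase.

**Proposition 12.** *Under ($\mathcal H0$)–($\mathcal H2$), there are a thin set $\Sigma$ and constants $C,C_2\ge1$ with the following property. Suppose that $d=\min\{1/2,\operatorname{dist}(y,\Sigma_p)\}>0$, and put $\Lambda=d^{-C_2}$ and $r=\|F_p(u)-y\|$.*

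(a) *If $r\le d/2$, there is $u^*$ with $F_p(u^*)=y$ and $\|u-u^*\|\le Cr/d$.*

(b) *If $0<r\le\Lambda^{-8}$, an iteration of (2) for $F_p$ is well defined at $u$, and its new residual satisfies $r_+\le\Lambda^8r^3\le r^2$.*

*Proof of Proposition 12.* We have $\|F_p(u)-u\|\le1/2$. For $v\in\mathbb B$, the fiber $F_p^{-1}(v)$ is therefore contained in $B_{3/2}(0)$, and it is nonempty by Brouwer's theorem. The values $v$ with infinite fiber form a set of dimension less than $n$. The finite fibers have uniformly bounded cardinality.

List the finite fibers lexicographically as $g_1(p,v),\dots,g_s(p,v)$, repeating the last point if necessary. Put $g_j=0$ if the fiber is infinite or $v\notin\mathbb B$. Lemma 5 gives a thin set $\Sigma'$ for the $g_j$, with $k=1$. It gives another one, $\Sigma''$, for the map $F_p(u)-u$, with $k=2$. Let $\Sigma_p$ be the closure of the union of $\Sigma_p'$, of $F_p(\Sigma_p'')$ and of the set of values with infinite fiber. Then $\Sigma$ is thin.

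On $B_{d/2}(y)$, each $g_j(p,\cdot)$ is a $C^1$ right inverse of $F_p$, with derivative bounded by $C/d$. If $r\le d/2$, then $u=g_j(p,F_p(u))$ for some $j$. The point $u^*=g_j(p,y)$ proves (a).

For such a point $u$, the value $F_p(u)$ is at distance at least $d/2$ from $F_p(\Sigma_p'')$. The maps $F_p$ are uniformly Hölder at distances at most 1. So $\operatorname{dist}(u,\Sigma_p'')$ is at least a fixed power of $d$. By Lemma 5, we can choose $C_2$ such that $\Lambda\ge\max\{10,n\}$ and $F_p$ is $C^2$ on $B_{1/\Lambda}(u)$, with second derivative bounded by $\Lambda$. Differentiating $F_p(g_j(p,v))=v$, we can also ensure that $\|\nabla F_p(u)^{-1}\|\le\Lambda$.

Now let $0<r\le\Lambda^{-8}$, which implies $r\le d/2$, and put $\Delta=[u,u+r\mathbf 1;F_p]$. Then

$$\|\Delta-\nabla F_p(u)\|\le n\Lambda r\le\Lambda^2r\le\frac1{2\Lambda},$$

and hence $\|\Delta^{-1}\|\le2\Lambda$. On $B_{4\Lambda r}(u)\subset B_{1/\Lambda}(u)$ we have $\|\nabla F_p-\Delta\|\le5\Lambda^2r$. So a step of (2) inside this ball multiplies the residual by at most $10\Lambda^3r\le1$. Both steps have length at most $2\Lambda r$ and stay in the ball. Thus $r_+\le100\Lambda^6r^3\le\Lambda^8r^3$. □

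*Proof of Theorem 7.* The maps

$$T_{(p,y)}(u)=Ju-f(p,Ju)+y$$

form a tame family with values in $\mathbb B$, and $u-T_{(p,y)}(u)=F_p(u)-y$.

The method performs runs $j=0,1,2,\dots$. Run $j$ uses Theorem 8 to find $u_0$ with residual at most $2^{-2^j}$. It then iterates (2), and it is abandoned if $\Delta_k$ is singular or $r_{k+1}>r_k^2$. As soon as $r_k\le\varepsilon$, the method returns $Ju_k$.

Take $\Sigma$ and $C_2$ from Proposition 12, and put $\delta=\max\{\varepsilon,d^{8C_2}\}$. Let $j_1\ge0$ be the least integer with $2^{-2^{j_1}}\le\delta$. Within $j_1$ iterations, every run is abandoned or reaches a residual at most $\delta$. Run $j_1$ starts with such a residual. The number of evaluations used until a residual at most $\delta$ is reached in a run that is not abandoned is therefore at most

$$C\sum_{j\le j_1}2^j+(n+2)(j_1+1)^2=O\Big(\log\frac1\delta\Big)=O\Big(\log\frac1{\max\{\varepsilon,d\}}\Big).$$

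If the method has not stopped at that moment, then $d>0$ and the residual is at most $\Lambda^{-8}$. By Proposition 12(b), the run is never abandoned, and $\Lambda^4r_{k+1}\le(\Lambda^4r_k)^3$. After $s$ further iterations, the residual is at most $2^{-3^s}$. This proves (5), and (i) follows.

In case (ii), Lemma 6 shows that $d\le r$ has probability at most $Cr/\sigma$ for $0<r<\sigma$. The expectation of $\log(1/d)$ is thus at most

$$\log\frac1\sigma+C\int_0^\infty2^{-s}\,ds=O\Big(\log\frac1\sigma\Big).$$

The first term of (5) is also at most $C\log(1/\varepsilon)$, and (ii) follows. Assertion (iii) follows from Proposition 12(a), since $J$ is nonexpansive. □

**Remark 13.** For $d>0$ and $v\in B_{d/2}(y)$, the solutions of $v\in f(p,x)+G(x)$ are the points $Jg_j(p,v)$. The solution map therefore has the Aubin property with modulus $C/d$. This property, which is assumed in [11], is known to be generic for tame maps (see Ioffe [14]). Theorem 7 adds that a good starting point can be found at a cost logarithmic in $1/d$.

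Our last proposition shows that the first term in Theorem 7(ii), and the bound in Theorem 7(i), have the right order. It also shows that no bound polynomial in $\log(1/\varepsilon)$ holds for all smooth families.

**Proposition 14.** (a) *For every $n$ there is a family satisfying ($\mathcal H0$)–($\mathcal H2$) with the following property. Let $0<\varepsilon\le1/2$ and $0\le\sigma\le1/2$, and let $y$ be uniformly distributed in $B_\sigma(0)$. Every method which returns $\varepsilon$–solutions on this family has, for some $p$, an expected cost of at least $\log(1/\max\{\varepsilon,\sigma\})-7$.*

(b) *Let $G$ be the normal cone map of $K=[0,1/8]^2$, let $y=0$, and put $\varepsilon_k=2^{-k^2-k-1}$. There is $c_0>0$ such that, for every method, some $f\in C^\infty([0,1]\times K,\mathbb R^2)$ satisfying ($\mathcal H2$) has the following property. For all large $k$, the method does not return an $\varepsilon_k$–solution for $p=1/k$ within $c_02^k$ evaluations.*

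*Proof of Proposition 14.* (a) This is the classical argument for bisection. Let $G$ be the normal cone map of $K=[-\frac14,\frac14]\times\{0\}^{n-1}$. For $p=(a,b)\in[-\frac14,\frac14]\times[0,\frac14]$, put

$$f(p,x)=\max\{-b,\min\{b,x_1-a\}\}\,e_1.$$

Take $b=3\max\{\varepsilon,\sigma\}$. If $b>1/4$, the stated bound is negative and there is nothing to prove. Otherwise, every $\varepsilon$–solution satisfies $|x_1-a|<b$.

Fix $y$, take $a$ uniformly distributed, and count the output as one more evaluation point. Until a point with $|x_1-a|<b$ is found, all values of $f$ are $\pm be_1$. Such answers lead to fewer than $2^k$ different points in the first $k$ steps. Hence $\Pr(N<k)\le2^{k+2}b$.

Summing $\Pr(N\ge k)$ over $1\le k\le\lfloor\log(1/b)\rfloor-2$, we see that the mean of $N$ is at least $\log(1/b)-5$. Averaging over $y$ and choosing $a$ proves (a).

(b) We use the following result of [12, 6]. There are $M,c_1>0$ such that, for all small $\delta$, no deterministic algorithm finds $x$ with $\|x-T(x)\|\le\delta$ from $c_1/\delta$ values for every $M$–Lipschitz map $T:K\to K$.

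Take $\delta=2^{-k}$. Using a smooth partition of unity on a grid of mesh proportional to $\delta$, form $\widetilde T:K\to K$ from the values of $T$ at the nodes. We can arrange that $\|\widetilde T-T\|\le\delta/2$, that each value of $\widetilde T$ uses at most four values of $T$, and that its derivatives of order $j$ are $O(2^{jk})$.

Consider the map $x\mapsto2^{-k^2}(x-\widetilde T(x))$. Every $\xi\in G(x)$ satisfies $\langle\xi,x-\widetilde T(x)\rangle\ge0$. So an $\varepsilon_k$–solution for this map satisfies $\|x-\widetilde T(x)\|\le\delta/2$, and hence $\|x-T(x)\|\le\delta$. For each large $k$, there is therefore a map $f_k$ of this form which the method does not solve within $c_12^k/4$ evaluations.

Choose smooth functions $\vartheta_k:[0,1]\to[0,1]$ with disjoint supports, with $\vartheta_k(1/k)=1$, and with derivatives of order $j$ bounded by $O(k^{2j})$. The series $f(p,x)=\sum_k\vartheta_k(p)f_k(x)$ converges in every $C^j$ norm, and its sum proves (b). □

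**Illustrative Example.** We return to the perturbed variational inequality considered in [11]: find $x\in K$ such that

$$\langle f(p,x),x'-x\rangle\ge0\quad\text{for all }x'\in K.\tag{16}$$

Let $P$ and $K$ be compact and subanalytic, with $K$ convex and nonempty, and let $f$ be continuous and subanalytic. Take for $G$ the normal cone map of $K$, so that $J$ is the projection onto $K$. After scaling, Theorem 7 gives for every $p$ a point $x\in K$ with

$$\langle f(p,x),x'-x\rangle\ge-\varepsilon\|x'-x\|\quad\text{for all }x'\in K,$$

using at most $C\log(1/\varepsilon)$ values of $f$ and projections.

For instance, let $K$ be a square, $P=[0,1]$, and

$$f(p,x)=p\,U(x)+\max\{0,\ p-|x_2-\eta(x_1)|\}\,V(x),$$

where $U$, $V$ and $\eta$ are analytic and unknown to the method. The second term is visible only in a curved channel of width $2p$, where it can determine the position of the solutions of (16). When $p$ is comparable to $\varepsilon$, a uniform grid needs a mesh of order $\varepsilon$ to resolve this channel. The bound $C\log(1/\varepsilon)$ holds with the same constant for all $p$.
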